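\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[scale=0.75]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{assum}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sh}{sh}

\begin{document}
\title{On the dimensions of incomplete information games:\\ a dichotomy for pure strategy equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which games with incomplete information have a pure strategy equilibrium when relative diffuseness is not assumed. Consider $N\ge 6$ players with private values, independent uniform types in $[0,1]^m$, actions in $[0,1]^d$, and payoffs given by pole-free rational functions with rational coefficients. If $d=1$ and $m\ge2$, a pure strategy equilibrium always exists. For every other pair $(m,d)$, including $m=d=1$, existence is undecidable, and in fact $\Sigma^1_1$-complete. The existence half holds for any number of players and all real analytic payoffs. It needs neither payoff-irrelevant information nor monotonicity.

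\smallskip
\textbf{JEL classification}: C62; C63; C72; D82

\smallskip
\textbf{Keywords}: Game with incomplete information; Pure strategy equilibrium; Relative diffuseness; Multidimensional types; Undecidability
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

A basic question about games with incomplete information is whether diffuse types make randomization unnecessary. They do when values are private, types are independent and actions are finite; see \cite{RR} and \cite{MW}, which build on \cite{DWW}. Khan, Rath and Sun \cite{KRS} showed that they need not when actions range over an interval. Existence has since been recovered in two main ways. One imposes an order structure, as in \cite{Athey} and \cite{Reny}. The other enriches the information, through Loeb spaces \cite{KS}, saturated spaces \cite{KZ}, or the relative diffuseness assumption of He and Sun \cite{HS}. Under that assumption each player holds diffuse information beyond what her payoff uses. Conditions of this kind are also necessary when whole classes of games are to be covered; see \cite{KZ}, \cite{HSS} and \cite{HS19}.

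These results do not say whether a given game on the usual type spaces has a pure strategy equilibrium. The purpose of this paper is to find out when that question can be answered. We take independent uniform types in $[0,1]^m$, actions in $[0,1]^d$ and private values. With polynomial payoffs the answer is always yes, so we study the next simplest class, quotients of polynomials. With six or more players there are only two possibilities. If $d=1$ and $m\ge2$, every game has a pure strategy equilibrium. In all other dimensions the question is $\Sigma^1_1$-complete: it is as hard as deciding whether a computable tree has an infinite path. Thus no algorithm, and no criterion expressible in first-order arithmetic, characterizes existence there.

The negative half rests on a universality theorem. Any computable list of linear equations on a player's action distribution, provided it can be met, can be imposed as the equilibrium condition of a game with rational payoffs. Glicksberg and Gross \cite{GG} introduced the idea of letting an opponent audit the moments of a strategy, and Gross \cite{Gross} forced the Cantor distribution with a rational payoff. We combine this idea with the prime-exponent coding of counter machines in \cite{Minsky} and \cite{Conway}. We also need best responses that reveal the player's type. For $d\ge2$ these come from a covering lemma of the kind proved in \cite{Davies} and \cite{Falconer}, and for curves in \cite{CMT} and \cite{CFMMT}. Related sets appear as an obstruction in optimal transport in \cite{AKP}.

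The positive half rests on purification. With a scalar action and analytic payoffs, the best responses split into branches. Each branch depends on at most one real function of the type, so a two-dimensional type is relatively diffuse for each branch separately. We show that this suffices, even when the branches together determine the type. For linear functions of the type, the key step goes back to \cite{Kellerer} and \cite{GKRS}; see also the mutual purification of \cite{CHLS}. Purifying a best response amounts to finding an optimal transport map, which is usually done under a twist condition that excludes ties \cite{CMP}. Here ties are allowed. The argument also covers multidimensional actions, correlated signals and interdependent values, as long as each player has a conditionally independent shock of dimension at least two, and her shock and action reach the others through one real number.

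Section~\ref{sec-model} describes the games and Section~\ref{sec-main} states the dichotomy. Existence is proved in Section~\ref{sec-exist} and undecidability in Section~\ref{sec-undec}. Section~\ref{sec-concl} concludes. Three longer proofs are in Section~\ref{sec-app}.

\section{Games with incomplete information}\label{sec-model}

Fix integers $N\ge2$ and $m,d\ge1$. A game in the class $\cG(N,m,d)$ has the following elements.
\begin{itemize}
\item The players are $i=1,\dots,N$.
\item The types $x_i\in X=[0,1]^m$ are independent, and each has the Lebesgue distribution $\lambda$.
\item The action set of player $i$ is $A_i=[0,1]^d$.
\item Her payoff $u_i(a,x_i)$ is a continuous function of the action profile and her own type.
\end{itemize}
The game is \emph{analytic} if each $u_i$ is real analytic on a neighborhood of its domain. It is \emph{rational} if each $u_i$ is a quotient of polynomials with rational coefficients whose denominator has no zero on the domain. A rational game is analytic, and it is specified by finitely many integers.

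A mixed strategy is a Borel map from types to probability measures on actions. It is pure if its values are point masses. A profile is an equilibrium if almost every type of every player uses only actions that maximize her interim expected payoff. By measurable selection this agrees with the ex ante definition.

Let $\mathcal F_i$ be the $\sigma$-algebra generated by the functions $u_i(a,\cdot)$. Relative diffuseness requires that there be no set of positive measure on which $\mathcal F_i$ equals the Borel $\sigma$-algebra up to null sets. It fails whenever the payoff determines the type up to finitely many possibilities. An example with $m=2$ and $d=1$ is the payoff $-(a_i-x')^2(a_i-x'')^2$ of a type $(x',x'')$.

We need some terms from computability theory. A set of finite objects is $\Sigma^1_1$ if membership has the form ``some infinite sequence of integers satisfies a given arithmetical condition.'' It is $\Sigma^1_1$-\emph{complete} if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. Such a set is not arithmetical, and in particular not decidable. A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking initial segments. The following is due to Kleene; see \cite[Chapter 16]{Rogers}.

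\begin{fact}\label{fact-kleene}
The set of codes of primitive recursive trees with an infinite path is $\Sigma^1_1$-complete. One of these trees has no computable infinite path.
\end{fact}

A sequence $(g_j)$ of continuous functions on a cube is \emph{computable} if an algorithm, given $j$ and $k$, returns a polynomial with rational coefficients that is uniformly within $2^{-k}$ of $g_j$. A pure strategy is computable if it can be approximated in the same way in $L^1$.

\section{The dichotomy}\label{sec-main}

\begin{thm}\label{thm-main}
Let $N\ge2$ and $m,d\ge1$.
\begin{enumerate}[(1)]
\item If $d=1$ and $m\ge2$, every analytic game in $\cG(N,m,d)$ has a pure strategy equilibrium.
\item For every other pair $(m,d)$, some analytic game in $\cG(N,m,d)$ has none. If moreover $N\ge6$, the set of rational games in $\cG(N,m,d)$ that have a pure strategy equilibrium is $\Sigma^1_1$-complete.
\end{enumerate}
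\end{thm}

The reduction behind part (2) has two further consequences.

\begin{cor}\label{cor}
Let $N\ge6$, and suppose that $m=1$ or $d\ge2$. Some rational game in $\cG(N,m,d)$ has a pure strategy equilibrium but no computable one. If ZFC is consistent, some rational game in this class has a pure strategy equilibrium whose existence cannot be proved in ZFC.
\end{cor}

\begin{rmk}
Rational payoffs cannot be replaced by polynomials in part (2). With polynomial payoffs a player affects the others only through finitely many moments of her action. The convexity theorem for integrals of correspondences \cite{Aumann} then purifies any mixed strategy equilibrium, in all dimensions.
\end{rmk}

\section{Existence of pure strategy equilibria}\label{sec-exist}

\subsection{Purification along branches}

Let $m\ge2$. A \emph{chart} on an open set $U\subseteq\bR^m$ is an analytic diffeomorphism $(\theta,\tau)$ from $U$ onto an open box in $\bR^{m-1}\times\bR$.

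\begin{defn}
A \textbf{branch} is a set of the form $\{(x,z)\in U\times\bR:(\theta(x),z)\in C\}$, where $(\theta,\tau)$ is a chart on $U$ and $C$ is a Borel set.
\end{defn}

Within one branch, $\tau$ acts as payoff-irrelevant information. The difficulty lies in choosing between branches with different charts. The next lemma, proved in Section~\ref{app-cycle}, deals with it.

\begin{lem}\label{lem-cycle}
Let $\mu$ be an absolutely continuous probability on $\bR^m$. Let $(\theta_j,\tau_j)$ be a chart on $U_j$ for $j=1,2$, and let $D\subseteq U_1\cap U_2$ be a Borel set with $\mu(D)>0$. Then there is a nonzero $h\in L^\infty(\mu)$, vanishing outside $D$, such that the signed measure $h\mu$ has zero image under both $\theta_1$ and $\theta_2$.
\end{lem}

\begin{prop}\label{prop-branch}
Let $G$ be a countable union of branches, and let $\gamma$ be a probability on $G$ whose first marginal $\mu$ is absolutely continuous. Then there is a Borel function $f$ such that $(x,f(x))\in G$ for $\mu$-almost all $x$, and the distribution of $f$ under $\mu$ is the second marginal of $\gamma$.
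\end{prop}

\begin{proof}
We use the extreme point method of \cite{Lind}. Write $\gamma=\sum_k\gamma_k$, with $\gamma_k$ carried by the $k$-th branch. Let $(\theta_k,\tau_k)$ be the chart of that branch and $U_k$ its domain. Let $p_k\mu$ be the first marginal of $\gamma_k$.

Consider the sequences $(q_k)$ in $L^\infty(\mu)$ such that $0\le q_k\le1_{U_k}$, $\sum_kq_k\le1$, and $q_k\mu$ and $p_k\mu$ have the same image under $\theta_k$ for every $k$. Comparing total masses gives $\sum_kq_k=1$. These sequences form a nonempty convex set, compact in the product of the weak$^*$ topologies. Let $(q_k)$ be an extreme point.

If some $q_k$ is not an indicator, there are $k\ne l$ and $\delta>0$ such that $q_k,q_l\ge\delta$ on a set $D\subseteq U_k\cap U_l$ of positive measure. Take $h$ from Lemma~\ref{lem-cycle}, scaled so that $|h|\le\delta$. Replacing $(q_k,q_l)$ by $(q_k\pm h,q_l\mp h)$ contradicts extremality. Hence $q_k=1_{B_k}$ for a partition $(B_k)$.

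On $B_k$ we argue as in \cite[Fact 1]{HS}. The conditional law of $\tau_k$ given $\theta_k$ has a density. Its distribution function, evaluated at $\tau_k$, is therefore uniform and independent of $\theta_k$. Use this variable to draw $f(x)$ from the conditional law of $z$ given $\theta_k$ under $\gamma_k$. The image of $1_{B_k}\mu$ under $(\theta_k,f)$ is then the image of $\gamma_k$ under $(\theta_k,z)$. So $(x,f(x))$ lies in the $k$-th branch almost everywhere on $B_k$. Summing over $k$ gives the required distribution.
\end{proof}

\subsection{Games with scalar impacts}

We prove Theorem~\ref{thm-main}(1) in a wider model. The type of player $i$ is now $(s_i,x_i)$. The signal $s_i$ lies in a standard Borel space, and the shock $x_i$ lies in $X_i=[0,1]^{m_i}$. Her action set $A_i$ is a finite set or a compact cube in any Euclidean space. Her \emph{impact} is a real number $z_i=\pi_i(x_i,a_i)$, and her payoff is $u_i(x_i,a_i,z_{-i},s)$, where $s=(s_1,\dots,s_N)$.

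\begin{assum}[I]
The law of $s$ is absolutely continuous with respect to the product of its marginals. Given $s$, the shocks are independent, and the law of $x_i$ depends only on $s_i$ and has a density.
\end{assum}

\begin{assum}[P]
Each $\pi_i$ is real analytic near $X_i\times A_i$. Each $u_i$ extends to a bounded Borel function that is holomorphic in $(x_i,a_i)$ on a fixed complex neighborhood of $X_i\times A_i$ and is continuous in $z_{-i}$.
\end{assum}

An analytic game in $\cG(N,m,1)$ is the case of trivial signals and $z_i=a_i$.

\begin{thm}\label{thm-exist}
Suppose that (I) and (P) hold and that $m_i\ge2$ for every $i$. Then a pure strategy equilibrium exists. Moreover, for every mixed strategy equilibrium there is a pure one with the same joint law of $(s,z)$ and the same interim payoff for almost every type.
\end{thm}

\begin{proof}
Action sets are compact, payoffs are bounded and continuous in actions, and the prior is absolutely continuous with respect to the product of its marginals. Under these conditions a mixed strategy equilibrium exists \cite{Balder}. Fix any such equilibrium.

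By (I), the interim payoff of player $i$ is
\[V_i(s_i,x,a)=\bE[u_i(x,a,z_{-i},s)\mid s_i].\]
It depends on the other strategies only through the conditional laws of $z_j$ given $s_j$. So it suffices to give each player a pure best response with the same conditional law of her impact.

Fix $i$ and $s_i$. By (P), $V_i(s_i,\cdot,\cdot)$ is analytic near $X_i\times A_i$. Hence the set
\[G=\{(x,\pi_i(x,a)):a\text{ maximizes }V_i(s_i,x,\cdot)\}\]
is globally subanalytic. Apply analytic cell decomposition \cite{DM}. Up to a null set, $X_i$ is a finite union of connected open sets, over each of which $G$ is a finite union of open sets and graphs of analytic functions.

An open subset of $G$ is a countable union of open boxes, and each box is a branch. The graph of a constant function is also a countable union of branches. A nonconstant analytic function $\varphi$ has nonzero gradient outside a null set. Near each remaining point it is the first coordinate of a chart. Since $m_i\ge2$, this coordinate belongs to $\theta$, so the graph of $\varphi$ is locally a branch.

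For almost every $s_i$, Proposition~\ref{prop-branch} now gives a selection $f$ of $G$ with the equilibrium law of $z_i$. Choose measurably a best response $a$ with $\pi_i(x,a)=f(x)$.

It remains to make these choices measurable in $s_i$. Consider the pairs $(s_i,\gamma)$ in which $\gamma$ is a probability on $X_i\times A_i$ that gives $x$ and $\pi_i$ the required laws, is carried by best responses, and is carried by a graph. The last condition says that $\inf_p\int|a-p(x)|\,d\gamma=0$, where $p$ ranges over polynomial maps with rational coefficients. These pairs therefore form a Borel set, and almost every section is nonempty. The Jankov--von Neumann theorem gives a measurable choice $s_i\mapsto\gamma$. Under the resulting joint law, the action is a function of $(s_i,x_i)$.
\end{proof}

\section{Undecidability}\label{sec-undec}

In this section $m=1$ or $d\ge2$. Put $e=1$ if $m=1$, and $e=2$ otherwise. Only the first $e$ coordinates of each action will enter any payoff, and we ignore the rest. We write $x=(x_1,\dots,x_m)$ for the type of player 1, $a\in[0,1]^e$ for her action, and $\nu$ for its distribution. When $e=2$ we write $a=(a',a'')$; when $e=1$, $a'$ means $a$.

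\subsection{Actions that reveal types}

If $e=1$, let $F(x)=\{x\}$ and $v(x,a)=-a^2(a-x)^2$. If $e=2$, let
\begin{gather*}
P(x,y)=\frac1m\sum_{l=1}^mx_ly^{l-1},\qquad F(x)=\{(y,P(x,y)):0\le y\le1\},\\
v(x,a)=-|a|^2\big(a''-P(x,a')\big)^2.
\end{gather*}
In both cases $v\le0$, with equality exactly when $a\in F(x)\cup\{0\}$. The \emph{shadow} of a set $W$ of actions is $\sh W=\{x:F(x)\cap W\ne\emptyset\}$. The following lemma is proved in Section~\ref{app-cover}.

\begin{lem}\label{lem-cover}
If $W\subseteq(0,1)^e$ is open, $E\subseteq\sh W$ is measurable and $\eta>0$, there is an open $W'\subseteq W$ with $\lambda(E\triangle\sh W')<\eta$.
\end{lem}

By a \emph{cell} of level $\ell$ we mean a half-open dyadic cube of side $2^{-\ell}$ in $X$. We identify $X$ with the cell of level $0$.

\begin{prop}\label{prop-reveal}
One can compute, for each cell $Q$, a finite union $W_Q$ of rational open boxes in $(0,1)^e$ with the following properties. The sets attached to the children of $Q$ have disjoint closures contained in $W_Q$, and $0\notin\overline{W_X}$. Moreover, let $Z_\ell$ be the union of the closures at level $\ell$, let $Z=\bigcap_\ell Z_\ell$, and let $\mu$ be the restriction of $\lambda$ to $K=\sh Z$. Then:
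\begin{enumerate}[(i)]
\item $\mu(X)>0$, and $\mu(Q)$ is a computable real number, uniformly in $Q$;
\item for almost every $x$, $F(x)\cap Z\subseteq W_Q$ for every cell $Q$ containing $x$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $W_X=(\frac12,1)\times(0,1)^{e-1}$, whose shadow has measure at least $\frac12$. For a child $Q'$ of $Q$, call $\sh W_{Q'}\triangle(Q'\cap\sh W_Q)$ its error set. We choose the sets level by level, so that the error sets of level $\ell\ge1$ have total measure less than $4^{-\ell}$.

Lemma~\ref{lem-cover} gives open sets with arbitrarily small errors. To separate them, shrink each to a relatively compact open subset with almost the same shadow. Then delete from each the closures of its siblings, and shrink again to a relatively compact finite union of rational boxes. The deletion affects only types for which $F(x)$ met two of the original sets, and those types lie in the error sets. So suitable sets exist. Their shadows are effectively semialgebraic and have computable measures, so an exhaustive search finds them.

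Let $K_\ell$ be the union of the sets $\sh W_Q$ at level $\ell$. By compactness, $K_\ell$ decreases to $K$. A type in $K_\ell$ that avoids all error sets of level at least $\ell$ belongs to $K$. Hence $\lambda(K)>\frac12-\frac13$ and $\lambda(K_\ell\setminus K)\le\frac43\,4^{-\ell}$. This proves (i).

By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many error sets. At all large levels, $F(x)$ then meets $W_Q$ only if $x\in Q$. Since the sets are nested, (ii) follows.
\end{proof}

Call a strategy of player 1 \emph{admissible} if almost every type $x$ plays in $(F(x)\cap Z)\cup\{0\}$. Let $q(x)$ be the probability that she plays in $Z$. By (ii),
\begin{equation}\label{eq-reveal}
\nu(\overline{W_Q})=\int_Qq\,d\mu\qquad\text{for every cell }Q.
\end{equation}
Every Borel $q\colon K\to[0,1]$ arises in this way, by mixing $0$ with the lexicographically least point of $F(x)\cap Z$. It arises from a pure strategy exactly when it is an indicator.

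\subsection{Trees}

\begin{prop}\label{prop-tree}
From a primitive recursive tree $T$ one can compute a sequence $(g_j)$ of continuous functions on $[0,1]^e$ with the following properties. Some mixed strategy satisfies
\begin{equation}\label{eq-feas}
v=0\text{ almost surely},\qquad\int g_j\,d\nu=0\text{ for all }j.
\end{equation}
Some pure strategy satisfies \eqref{eq-feas} if and only if $T$ has an infinite path.
\end{prop}

\begin{proof}
Include among the $g_j$ the distance functions to the sets $Z_\ell\cup\{0\}$. These conditions and $v=0$ say exactly that the strategy is admissible.

Every cell of positive $\mu$-measure contains two disjoint cells of positive measure, and a search finds them. So we can list infinitely many disjoint cells of positive measure. Reserve one cell $I_k$ for each $k\ge1$, one cell $J_\sigma$ for each nonempty finite sequence $\sigma$, and infinitely many spare cells. Let $p_\sigma$ be the $\mu$-average of $q$ on $J_\sigma$. Let $T_{k,\ell}$ be the set of nodes of $T$ of length $k$ whose entries are at most $\ell$. Consider two families of inequalities.
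\begin{enumerate}[(a)]
\item For every finite set $S$ of pairwise incomparable nonempty nodes of $T$, $\sum_{\sigma\in S}p_\sigma\le1$.
\item For every $k$, every cell $Q\subseteq I_k$ of level $\ell$, and both signs,
\[\pm\int_Q(2q-1)\,d\mu\le\mu(Q)\sum_{\sigma\in T_{k,\ell}}p_\sigma .\]
\end{enumerate}
They hold when $q=0$ on every $J_\sigma$ and $q=\frac12$ on every $I_k$.

Suppose that an indicator $q$ satisfies them. By martingale convergence, some cells in $I_k$ have averages of $2q-1$ arbitrarily close to $1$ in absolute value. By (b) and (a), the $p_\sigma$ over nodes of length $k$ then sum to $1$, for every $k$. A node $\sigma$ with $p_\sigma>0$ must have a child in $T$ with positive weight. Otherwise $\sigma$ and finitely many nodes of the next length would violate (a). So $T$ has an infinite path.

Conversely, let $T$ have an infinite path. Set $q=1$ on $J_\sigma$ if $\sigma$ is on the path, and $q=0$ on the other $J_\sigma$. Then (a) holds. For each $k$, choose $\ell_k$ larger than the level of $I_k$ and the first $k$ entries of the path. On $I_k$ let $q$ be an indicator that takes half of the $\mu$-mass of each cell of level $\ell_k$. For $\ell\le\ell_k$ the left side of (b) is zero. For $\ell>\ell_k$ the right side is $\mu(Q)$. So (b) holds.

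Finally we turn the inequalities into equations. Write each as $L(q)\ge0$, with $L$ the right side minus the left. When all of them hold, each $L(q)$ is at most $2$. Give each its own spare cell, and require $L(q)$ to equal twice the average of $q$ on that cell. An indicator can have any average in $[0,1]$, so the conclusions above are unchanged.

By \eqref{eq-reveal}, each equation is an affine relation, with computable coefficients, among finitely many numbers $\nu(\overline{W_Q})$. For an admissible strategy, $\nu(\overline{W_Q})$ is the integral of a computable continuous function that equals $1$ on $\overline{W_Q}$ and vanishes at $0$ and on the other sets of that level. This gives the remaining $g_j$.
\end{proof}

\subsection{Rational payoffs}

The next theorem, proved in Section~\ref{app-univ}, packs the infinitely many conditions \eqref{eq-feas} into finitely many rational functions. It does so without raising the dimension of any action set.

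\begin{thm}\label{thm-univ}
Let $N\ge6$, $m\ge1$, $e\in\{1,2\}$ and $d\ge e$. Let $v\le0$ be a polynomial on $X\times[0,1]^e$ with rational coefficients, and let $(g_j)$ be a computable sequence of continuous functions on $[0,1]^e$. Suppose that some mixed strategy satisfies \eqref{eq-feas}. Then from $v$ and a program for $(g_j)$ one can compute a rational game in $\cG(N,m,d)$ in which the equilibrium strategies of player 1 are exactly those satisfying \eqref{eq-feas}. Each of them forms an equilibrium with pure strategies of the other players.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Part (1) is a case of Theorem~\ref{thm-exist}. For the first claim of (2), let $\nu_0$ be the action distribution of an admissible strategy with $q=\frac12$ on $K$. List the monomials in $a$ as $M_0,M_1,\dots$, with $\deg M_j\le j$. Let $b$ be the first coordinate of player 2's action, and put
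\[\Psi(a,b)=\sum_{j\ge0}\frac{(2b-1)^{2j+1}}{j!}\Big(M_j(a)-\int M_j\,d\nu_0\Big).\]
This is an entire function. Let $u_1=v-\Psi$ and $u_2=\Psi$, and give any other player the payoff $0$. Players 1 and 2 can each secure $0$, and their payoffs sum to $v\le0$. So in equilibrium both get $0$, and $v=0$ almost surely. The function $\int\Psi(a,b)\,d\nu(a)$ is then nonpositive and odd in $2b-1$, hence zero. Thus $\nu=\nu_0$ and the strategy is admissible. By \eqref{eq-reveal}, $q=\frac12$ almost everywhere on $K$, so the strategy is not pure.

Now let $N\ge6$. Proposition~\ref{prop-tree} and Theorem~\ref{thm-univ} compute from a tree $T$ a rational game that has a pure strategy equilibrium exactly when $T$ has an infinite path. By Fact~\ref{fact-kleene}, every $\Sigma^1_1$ set reduces to the existence problem.

The problem is itself $\Sigma^1_1$. Payoffs are Lipschitz. So a pure strategy equilibrium exists if and only if there is a sequence $(f^k)$ of profiles of rational-valued dyadic step functions such that $\|f^k-f^{k+1}\|_1\le2^{-k}$ and no deviation to such a step function gains more than $2^{-k}$ against $f^k$. This is an arithmetical condition on the sequence.
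\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A computable pure strategy equilibrium makes the numbers $p_\sigma$ computable. Searching repeatedly for a child in $T$ with $p_\sigma>0$ then computes a path. So the first claim follows from Fact~\ref{fact-kleene}. For the second, let $T$ contain the string of $k$ zeros exactly when no number below $k$ codes a proof of a contradiction in ZFC. It is provable in ZFC that the resulting game has a pure strategy equilibrium if and only if ZFC is consistent. Apply G\"odel's second incompleteness theorem.
\end{proof}

\begin{rmk}
Theorem~\ref{thm-main}(1) fails for $C^\infty$ payoffs. Take a Cantor set $K\subseteq X$ of positive measure and a continuous injection $f\colon K\to[\frac12,1]$. Let $v\le0$ be a smooth function that vanishes exactly on the graph of $f$ and on $X\times\{0\}$. Let $\nu_0$ be the action distribution when types in $K$ mix equally between $f(x)$ and $0$, and all other types play $0$. The two-player argument above applies.
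\end{rmk}

\section{Concluding remarks}\label{sec-concl}

Adding one payoff-irrelevant coordinate to each type makes relative diffuseness hold, and then every game of Section~\ref{sec-undec} has a pure strategy equilibrium by \cite{HS}. Theorem~\ref{thm-main} shows what this assumption achieves. For analytic games with scalar actions, a second coordinate of the type does the same work even if it is payoff-relevant. With two-dimensional actions no number of such coordinates is enough. There, for rational games with six or more players, the assumption cannot be replaced by any arithmetical condition that is both necessary and sufficient.

We have not determined the complexity of rational games with two to five players. The games constructed here also depend on exact ties among best responses, so the results make no claim about generic payoffs or approximate equilibria.

\section{Appendix}\label{sec-app}

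\subsection{Proof of Lemma~\ref{lem-cycle}}\label{app-cycle}

Replace $\mu$ by its normalized restriction to $D$. Let $r=m+1$, and let $j(k)$ be $1$ for odd $k$ and $2$ for even $k$. Draw $x_0$ from $\mu$. For $k=1,\dots,r$, draw $x_k$ from $\mu$ conditioned on $\theta_{j(k)}(x_k)=\theta_{j(k)}(x_{k-1})$. Each $x_k$ has law $\mu$.

Given the past, $t_k=\tau_{j(k)}(x_k)$ has a density. So the points of the path are almost surely distinct, and $t=(t_1,\dots,t_r)$ has a density given $x_0$.

For fixed $x_0$, the endpoint $x_r\in\bR^m$ is an analytic function of $t$ on an open subset of $\bR^r$. Outside a null set this function has locally constant rank, which is less than $r$. By the rank theorem it is locally, after a change of variables, a projection that drops at least one coordinate followed by an injection. Countably many such neighborhoods suffice. Hence the conditional law of the path given $(x_0,x_r)$ is almost surely atomless.

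Draw a second path $(x_k')$ from this conditional law, conditionally independent of the first, and put
\[\xi=\sum_{k=0}^r(-1)^k(\delta_{x_k}-\delta_{x_k'}).\]
Fix $j\in\{1,2\}$. The pairs $\{k-1,k\}$ with $j(k)=j$ are disjoint, and they cover all indices except possibly $0$ and $r$. Under $\theta_j$ the two terms of each pair cancel. The terms with $k=0$ and $k=r$ are zero. So $\xi$ has zero image under $\theta_j$.

If $\xi=0$, the second path is one of the finitely many rearrangements of the first. This event has probability zero. So there is a rational box $B$ with $\bE[\xi(B)^2]>0$. Define the signed measure $\zeta=\bE[\xi(B)\,\xi]$. Then $\zeta(B)>0$ and $|\zeta|\le(2r+2)^2\mu$, and $\zeta$ has zero image under $\theta_1$ and $\theta_2$. Take $h=d\zeta/d\mu$. \qed

\subsection{Proof of Lemma~\ref{lem-cover}}\label{app-cover}

For $e=1$ the lemma is the regularity of Lebesgue measure. For $e=2$ we use the following theorem of Davies \cite[Theorem 1]{Davies}.

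\begin{fact}\label{fact-davies}
Every plane set of finite measure is contained in a union of straight lines that has the same measure.
\end{fact}

We first put it in a periodic form. Let $V\subseteq[-R,R]$ be a compact interval and $\eta>0$. We claim that there are finitely many numbers $c_l$ and open intervals $J_l$ such that
\[H=\bigcup_l\{(u,w):u+c_lw\in J_l+\bZ\}\]
differs from $[0,1]\times V$ by area less than $\eta$ inside $[0,1]\times[-R,R]$.

Cover $[0,1]\times V$ by lines as in Fact~\ref{fact-davies}. Those parallel to the $u$-axis cover a null set, since their parts outside the rectangle do. Discard them. Enclose the remaining lines in an open set whose area outside the rectangle is less than $\eta/2$. By compactness, the part of each line with $|w|\le R$ lies in a strip $\{u+cw\in J,\ |w|\le R\}$ inside this open set, with $J$ an open interval. Finitely many strips cover all but $\eta/2$ of the rectangle. Reducing $u$ modulo $1$ does not increase the area they cover with $w\notin V$. This proves the claim.

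Let $\cN$ be the class of measurable sets of types that are limits in measure of shadows of open subsets of $W$. It is closed under countable unions and limits in measure. So we may assume that $W=Y\times J$ is an open rectangle. For $0\le k\le m-1$ put
\[\Phi_k(x,y)=(P,\partial_yP,\dots,\partial_y^kP)(x,y).\]
For fixed $y$ this is a surjective linear map of $x\in\bR^m$, and it is bijective when $k=m-1$. We prove by induction on $k$ that
\[\{x:\Phi_k(x,y)\in B\}\in\cN\qquad\text{for all }y\in Y\text{ and all Borel }B\subseteq J\times\bR^k.\]
At each stage it is enough to treat compact boxes $B$. For $k=0$, use the shadows of open neighborhoods shrinking to $\{y\}\times B$.

Assume the statement for some $k<m-1$, and consider a compact box $B\times V$ with $B\subseteq J\times\bR^k$. Write $\varphi=\partial_y^kP$ and $\varphi'=\partial_y^{k+1}P$. Take $H$ as above, with $R$ also bounding $|\varphi'|$. For small $\delta>0$, the induction hypothesis puts the following set in $\cN$:
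\[E_\delta=\bigcup_l\big\{x:\Phi_k(x,y+\delta c_l)\in B,\ \varphi(x,y+\delta c_l)/\delta\in J_l+\bZ\big\}.\]
By Taylor's formula,
\[\varphi(x,y+\delta c_l)/\delta=\varphi(x,y)/\delta+c_l\varphi'(x,y)+O(\delta).\]
Let $u_\delta=\varphi(x,y)/\delta$ modulo $1$. By the Riemann--Lebesgue lemma, as $\delta\to0$ the law of $(x,u_\delta)$ converges to the product of $\lambda$ and the uniform law. All the boundaries involved are null for this limit. So, up to a set whose measure tends to zero,
\[E_\delta=\{x:\Phi_k(x,y)\in B,\ (u_\delta,\varphi'(x,y))\in H\}.\]
The nonzero linear form $\varphi'(\cdot,y)$ has a density bounded by some $M$. Therefore
\[\limsup_{\delta\to0}\lambda\big(E_\delta\triangle\{x:\Phi_{k+1}(x,y)\in B\times V\}\big)\le M\eta .\]
Since $\eta$ is arbitrary, the induction is complete.

The case $k=m-1$ shows that every measurable subset of $\{x:P(x,y)\in J\}$ is in $\cN$. Finally, $\sh W$ is the union of these sets over rational $y\in Y$. \qed

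\subsection{Proof of Theorem~\ref{thm-univ}}\label{app-univ}

Player 5 will display the output of a computation, and player 6 will audit her. Player 2 will display a solution of an infinite linear system, whose coefficients come from player 5 and whose data come from player 1. Player 3 will audit that system. Player 4 will supply a uniform variable $y\in[0,1]$. We write formulas for $e=2$. For $e=1$, set the index $l$ to $0$ and omit second coordinates.

\medskip\noindent\emph{Step 1: audits.}
Call a sequence \emph{recurrent} if it has the form $\mathbf u^\top M^n\mathbf v$. Here the entries of the vectors $\mathbf u,\mathbf v$ and the matrix $M$ are rational functions of the actions, with rational coefficients and no poles on the action cubes. Recurrent sequences are effectively closed under sums and termwise products, by direct sums and tensor products of matrices. They are also closed under the substitutions $n\mapsto pn+r$ with integers $p\ge1$, $r\ge0$. Examples are geometric sequences, the Chebyshev polynomials, and the indicator of $\{n=1\}$.

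A \emph{test} is an array $c(n,l)$ that is a finite sum of products of a recurrent sequence in $n$ and one in $l$. A strategy profile \emph{passes} it if $\bE\,c(n,l)=0$ for all $n,l\ge0$. Let $c_1,\dots,c_R$ be tests that do not involve the auditor's action $(b',b'')$. Define
\[\Psi=\sum_{r=1}^R\sum_{n,l\ge0}c_r(n,l)\,\big(\epsilon(2b'-1)\big)^{2(Rn+r)+1}(\epsilon b'')^l .\]
We can compute a rational $\epsilon>0$ so small that all the matrix geometric series converge uniformly. Since $\sum_nt^nM^n=(I-tM)^{-1}$, the function $\Psi$ is then rational and has no poles.

The auditor's expected payoff from $\Psi$ is a power series in her action, and it is odd in $2b'-1$. So her best payoff is nonnegative, and it is zero exactly when all the tests are passed. At $b'=\frac12$, $\Psi$ vanishes identically.

\medskip\noindent\emph{Step 2: tracks.}
Write the two coordinates of a player's action as $(1+\cos\vartheta')/2$ and $(1+\cos\vartheta'')/2$, with $\vartheta',\vartheta''\in[0,\pi]$. Given a number $S$, put $C=64S$ and define her \emph{tracks}
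\[\zeta_s(n,l)=\bE\big[C\,2^{n+l}\cos((Sn+s)\vartheta')\cos(l\vartheta'')\big],\qquad s=1,\dots,S.\]
The expression in brackets is a test, because the cosines are Chebyshev polynomials in the action. We abbreviate $\zeta_s(n,0)$ to $\zeta_s(n)$. Under every strategy, $|\zeta_s(n)|\le C2^n$.

Conversely, she can produce any arrays that satisfy $\sum_{n,l}2^{-n-l}|\zeta_s(n,l)|\le16$ for each $s$, and in particular any arrays bounded by $4$. To do so she gives $(\vartheta',\vartheta'')$ the density
\[1+\sum_{s,n,l}\frac{\omega_l\,\zeta_s(n,l)}{C\,2^{n+l}}\cos((Sn+s)\vartheta')\cos(l\vartheta'')\ \ge0\]
with respect to the uniform law, where $\omega_0=2$ and $\omega_l=4$ for $l\ge1$. Her type is atomless, so a pure strategy achieves this law.

\medskip\noindent\emph{Step 3: a linear system.}
For $t\in[0,1]$ let
\[\kappa_n(t)=\int_0^1\frac{y^n}{2-ty}\,dy\in[0,1].\]
Any infinite subfamily of the $\kappa_n$ spans a dense subspace of $C[0,1]$. Indeed, let a signed measure $\omega$ annihilate it, and put $D(y)=\int(2-ty)^{-1}d\omega(t)$. Then $\int_0^1y^nD(y)\,dy=0$ for infinitely many $n$. The function $D$ is analytic near $[0,1]$. If it were not zero, it would have a constant strict sign on some interval $(1-\delta,1)$, and that interval would dominate the integral for large $n$. So $D=0$. All moments of $\omega$ then vanish, and $\omega=0$.

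Let $l(j)$ be a computable sequence that takes every natural value infinitely often; if $e=1$, let $l(j)=0$. The functions
\[\phi_j(a)=\kappa_{8^j}(a')\,(a'')^{l(j)}\]
span a dense subspace of $C([0,1]^e)$. Relist the $g_j$ so that each occurs infinitely often. For each $k\ge0$, a search finds a finite combination $\sum_jc_{kj}\phi_j$, with rational coefficients, that is uniformly within $4^{-k-1}$ of $g_k$. Consider the equations
\begin{equation}\label{eq-sys}
\xi_{3k+1}=2^k\sum_jc_{kj}\,\xi_{3j},\qquad k\ge0,
\end{equation}
with $\xi_{3j}=\int\phi_j\,d\nu$. If all $\int g_k\,d\nu$ vanish, then $\sum_k|\xi_{3k+1}|\le1$. Conversely, if the $\xi_{3k+1}$ are bounded, then $\int g_k\,d\nu\to0$. Because of the repetitions, all these integrals then vanish.

We put \eqref{eq-sys} in a normal form. After clearing denominators, each equation says that a sum of terms $\pm\xi_j$, with repetitions, is zero. Copy each term into a new variable, and pad the list to a power of two with new variables set to zero. Compute the mean of the list by a binary tree of averages, and set it to zero. An average $\xi=(\xi'+\xi'')/2$ is written as $\xi-\bar\xi=0$ and $\xi+\bar\xi-\xi'-\xi''=0$. Number the new variables $\xi_2,\xi_5,\dots$. The result is a system
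\begin{equation}\label{eq-normal}
\sum_{j\le J(k)}\varepsilon(k,j)\,\xi_j=0,\qquad k\ge0.
\end{equation}
Here $J$ and $\varepsilon$ are computable, $\varepsilon(k,j)\in\{-1,0,1\}$ vanishes for $j>J(k)$, and each row has at most four nonzero coefficients. Every solution of \eqref{eq-normal} solves \eqref{eq-sys}. Every solution of \eqref{eq-sys} in $[-1,1]$ extends to a solution of \eqref{eq-normal} in $[-1,1]$.

\medskip\noindent\emph{Step 4: the computation.}
Define four computable functions on the positive integers:
\begin{itemize}
\item $\chi_1$ is the indicator of $\{8^j5^{l(j)}:j\ge0\}$;
\item $\chi_2$ is the indicator of $\{2\cdot8^k:k\ge0\}$;
\item $\chi_3(2^j3^k)=\varepsilon(k,j)$, and $\chi_3=0$ elsewhere;
\item $\chi_4$ is the indicator of $\{2^j3^k:j=0\text{ or }j>J(k)\}$.
\end{itemize}
Each vanishes at integers that have a prime factor greater than $5$.

Counter machines compute all computable functions \cite{Minsky}. For each $\chi_r$, take a machine whose counters are the exponents of finitely many primes in an integer $n\ge1$. The primes $2,3,5$ hold the input. The machine outputs $0$ if any other counter is initially nonzero. Otherwise it computes the value of $\chi_r$ at the integer given by the three input exponents, and empties all counters. It halts in a state labeled by its output.

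Give player 5 one track $\zeta_s$ for each state $s$ of these machines. Impose the following equations for all $n\ge1$.
\begin{itemize}
\item If $s$ increments the counter $p$ and goes to $s'$, then $\zeta_s(n)=\zeta_{s'}(pn)$.
\item If $s$ decrements $p$ and goes to $s'$, or goes to $s''$ when that counter is empty, then $\zeta_s(pn)=\zeta_{s'}(n)$, and $\zeta_s(n)=\zeta_{s''}(n)$ for $p\nmid n$.
\item If $s$ halts with output $o$, then $\zeta_s(n)=o\cdot1_{\{n=1\}}$.
\end{itemize}
Splitting into residue classes turns these into finitely many tests. Let $\Psi'$ be their audit, with player 6 as auditor.

The equations have a solution bounded by $1$. Give each configuration the value prescribed at the end of its run, or $0$ if the run never halts. Moreover, in every solution the track of the $r$-th initial state equals $\chi_r$. This is because all runs from that state halt, and a run from an integer with a prime factor that is not a counter ends at some $n>1$.

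\medskip\noindent\emph{Step 5: the main tests.}
Give player 2 four tracks, written $\rho(n,l)$, $w(n)$, $\alpha(n)$ and $2^n\beta(n)$. Thus $\beta$ is bounded under every strategy. If $e=2$, impose for $n\ge1$ and $l\ge0$
\[\rho(n,l)=\bE\Big[\frac{y^n(a'')^l}{2-a'y}\Big]\quad(5\nmid n),\qquad\rho(5n,l)=\rho(n,l+1).\]
If $e=1$, drop this track and let $\rho(n)$ denote $\bE[y^n/(2-ay)]$. In both cases, when $y$ is uniform, $\rho(8^j5^{l(j)})=\int\phi_j\,d\nu$. Impose also, for $n\ge1$,
\begin{gather*}
\chi_1(n)\big(w(n)-\rho(n)\big)=0,\qquad\chi_2(n)\big(w(n)-\beta(n)\big)=0,\\
w(3n)=w(5n)=w(n),\qquad\alpha(n)=\alpha(2n)+\chi_3(n)w(n),\qquad\chi_4(n)\alpha(n)=0,
\end{gather*}
where $\chi_r$ stands for the corresponding track of player 5. The players' actions are independent, so each product of expectations here is the expectation of a product. These equations are therefore finitely many tests. No term in them involves both player 1 and player 2. Let $\Psi$ be their audit, with player 3 as auditor.

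Suppose that $y$ is uniform and player 5 passes her tests. We claim that player 2 can pass the main tests if and only if $\int g_j\,d\nu=0$ for all $j$.

If she passes, put $\xi_j=w(2^j)$. Then $\xi_{3j}=\int\phi_j\,d\nu$, and $\xi_{3k+1}=\beta(2\cdot8^k)$ is bounded. Also
\[0=\alpha(3^k)-\alpha(2^{J(k)+1}3^k)=\sum_{j\le J(k)}\varepsilon(k,j)\xi_j .\]
By Step 3, all the integrals vanish.

Conversely, if they vanish, take the solution of \eqref{eq-normal} in $[-1,1]$ given by Step 3. Set
\[w(2^j3^k5^i)=\xi_j,\qquad\alpha(2^j3^k)=\sum_{i\ge j}\varepsilon(k,i)\xi_i,\qquad\beta(2\cdot8^k)=\xi_{3k+1},\]
and let these tracks be zero elsewhere. If $e=2$, define $\rho$ by its two equations, with $\rho(0,l)=0$. All the tests hold. The arrays $\rho,w,\alpha$ are bounded by $4$, and $\sum_n|\beta(n)|\le1$. So player 2 can produce them by Step 2.

\medskip\noindent\emph{Step 6: the game.}
Let $y$ be the first coordinate of player 4's action, and let $\bar y$ be the first coordinate of her type. Put
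\begin{gather*}
u_1=v-\Psi,\qquad u_2=-\Psi,\qquad u_3=\Psi,\\
u_4=-(y-\bar y)^2,\qquad u_5=-\Psi',\qquad u_6=\Psi',
\end{gather*}
and give any further player the payoff $0$. This is a rational game, and every step of its construction is effective.

Consider an equilibrium. Player 4 plays $y=\bar y$, so $y$ is uniform. Player 5 can secure $0$. Hence player 6's best payoff is $0$, and the tests of Step 4 are passed.

The function $\Psi$ is the sum of a term free of player 2's action and a term free of player 1's action. So the two best responses of these players jointly maximize $\bE[v-\Psi]$. By hypothesis and Step 5, some pair of their strategies gives this expectation the value $0$. Therefore, in equilibrium,
\[0\ge\bE v\ge\bE\Psi\ge0,\]
where the last inequality holds because player 3 is optimizing. So $v=0$ almost surely and the main tests are passed. By Step 5, player 1's strategy satisfies \eqref{eq-feas}.

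Conversely, take any strategy of player 1 that satisfies \eqref{eq-feas}. Let player 4 play $y=\bar y$, and let players 2 and 5 use pure strategies that pass all the tests. Let both auditors play $b'=\frac12$. Each auditor gets $0$ from every action. Both audits vanish identically, so players 1, 2 and 5 are optimizing as well. This profile is an equilibrium. \qed

\end{document}
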